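\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\title{\LARGE \bf Construction of Nearly Sparsest Graphs for Iterative Byzantine Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iterative algorithms such as W-MSR tolerate $F$ Byzantine agents with no message relaying and no knowledge of the topology. The standard networks for these algorithms use about $(2F+1)n$ links for $n$ agents, twice the $(F+\frac12)n$ links that unrestricted protocols need. We show that this gap can be almost entirely removed. We consider synchronous, undirected, time-invariant networks with at most $F$ Byzantine agents in total. (a) We prove lower bounds on the number of links. For $n=3F+1$ the minimum is exactly $2F(2F+1)$, which confirms a 2012 conjecture of Vaidya, Tseng and Liang. (b) For every $n\ge44F^4$ we construct networks with $(F+\frac12+O(F^{-1/2}))n$ links. For agents in the plane with limited communication range, we show that the optimum is instead $(F+1+o(1))n$ for each fixed $F$ as $n\to\infty$, and we attain it with an explicit lattice.
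\end{abstract}

\section{Introduction}
Consensus lets a team of agents agree on a value through local communication, but one compromised agent can disrupt the usual averaging rule. Iterative resilient algorithms, such as the Weighted Mean-Subsequence-Reduced (W-MSR) algorithm \cite{LeBlanc13} and the trimmed mean of \cite{VTL}, discard extreme values before averaging. They require neither routing nor a map of the network. In return, they ask more of the communication graph than connectivity. Since links cost bandwidth and energy, it is natural to ask how many links this simplicity costs.

For unrestricted protocols without signatures the answer is classical. Tolerating $F$ Byzantine agents is possible exactly when there are $n\ge3F+1$ agents and the graph is $(2F+1)$-connected \cite{Dolev,FLM}. Hence $\lceil(F+\frac12)n\rceil$ links are necessary and sufficient. For iterative algorithms, Vaidya, Tseng and Liang \cite{VTL} found the exact condition on the graph. They showed that it holds for the \emph{core network}, in which $2F+1$ nodes are adjacent to all nodes and there are no other edges. This graph has $(2F+1)(n-F-1)$ edges, and they conjectured that no sparser undirected graph works when $n=3F+1$.

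Network design has mostly relied on the sufficient condition of $(2F+1)$-robustness. It can be obtained by attaching nodes one at a time \cite{LeBlanc13}, by controlling the algebraic connectivity \cite{Saulnier}, or by placing agents on lattices \cite{Guerrero}. The first two methods use about $2Fn$ edges or more. Lee and Panagou \cite{LP24,LP25} determined the fewest edges of an $r$-robust graph on $2r-1$ or $2r$ nodes, and proposed larger networks as future work. We pursue their goal of minimum communication for any number of nodes, working with the exact condition for Byzantine tolerance.

The choice of condition matters. A bound of Neopryatnaya, Verdenko and Voronov on cuts of bounded degree \cite[Theorem 2]{NVV} implies that, for $F\ge2$, every $(2F+1)$-robust graph has more than $(F+1-\frac1{4F+4})n$ edges. For large $F$ and $n$, our graphs are therefore sparser than any $(2F+1)$-robust graph.

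Our constructions draw on two earlier ideas. Expanders have been used for almost-everywhere Byzantine agreement \cite{DPPU}, and expansion is known to imply robustness \cite{Shahrivar}. Supporting half-planes are a standard tool for threshold growth on $\mathbb Z^2$ \cite{GG}. We prove a half-plane lemma that accounts for faulty nodes. It allows a small expander to decide for a much larger set of agents, each of which has the least possible degree.

\emph{Contributions:} Let $m(n,F)$ be the fewest edges of an undirected, time-invariant graph on $n\ge3F+1$ nodes that supports synchronous iterative consensus with up to $F\ge1$ Byzantine agents in total.

(a) We prove the conjecture of \cite{VTL} that $m(3F+1,F)=2F(2F+1)$. To do so, we show that the feasible graphs on $3F+1$ nodes are precisely the maximally robust graphs on $2F+1$ nodes with $F$ universal nodes added. We also prove $m(n,F)\ge Fn+F^3/(50n)$, and a stronger lower bound for large networks of limited range.

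(b) Our main result is that, for an absolute constant $C$ and all $n\ge44F^4$,
\begin{equation}\label{eq:main}
F+\frac12\;\le\;\frac{m(n,F)}{n}\;\le\;F+\frac12+\frac{C}{\sqrt F}.
\end{equation}
So the extra cost per agent of using an iterative algorithm tends to zero as $F$ grows. We also give, for all $n\ge3F+1$, an explicit graph with at most $(F+1)n+24F^{3/2}\sqrt n$ edges. For each fixed $F$, it is asymptotically optimal among networks in the plane with range $o(\sqrt n)$.

\emph{Organization:} Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:lower} contains the lower bounds and Section~\ref{sec:con} the constructions. Section~\ref{sec:concl} states what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsubsection{Notation and Basic Graph Theory}
Graphs $\mathcal G=(\mathcal V,\mathcal E)$ are simple and undirected, and $n=|\mathcal V|$. The neighbor set of a node $v$ is $\mathcal N_v$, and $\deg v=|\mathcal N_v|$. A node is \emph{universal} if it is adjacent to all other nodes. Deleting a node set $X$ gives the graph $\mathcal G-X$. We write $[N]=\{1,\dots,N\}$. Throughout, $F\ge1$ is an integer.

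\subsubsection{Fundamentals of Iterative Byzantine Consensus}
In each synchronous round, a normal agent sends its state to its neighbors. It then computes a new state from its current state and the values just received. Up to $F$ agents in total are \emph{Byzantine}: they may send arbitrary values, and different values to different neighbors. The normal states must converge to a common value, and their convex hull must never grow.

\begin{definition}[$r$-robust \cite{LeBlanc13}]
A nonempty set $S\subseteq\mathcal V$ is \textbf{$r$-reachable} if some node of $S$ has at least $r$ neighbors outside $S$. A graph is \textbf{$r$-robust} if, of any two disjoint nonempty node sets, at least one is $r$-reachable.
\end{definition}

\begin{definition}[$F$-resilient]
A graph $\mathcal G$ on $n\ge3F+1$ nodes is \textbf{$F$-resilient} if $\mathcal G-X$ is $(F+1)$-robust whenever $|X|\le F$.
\end{definition}

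An iterative algorithm that solves the above task exists if and only if the graph is $F$-resilient \cite{VTL}, and W-MSR is then such an algorithm \cite{LeBlanc13}. Thus $m(n,F)$ is the fewest edges of an $F$-resilient graph on $n$ nodes. We use the following name for the obstructions.

\begin{definition}[$X$-sheltered]
Let $X\subseteq\mathcal V$. A nonempty set $S\subseteq\mathcal V\setminus X$ is \textbf{$X$-sheltered} if each node of $S$ has at most $F$ neighbors outside $S\cup X$.
\end{definition}

A graph on at least $3F+1$ nodes is $F$-resilient exactly when no $X$ with $|X|\le F$ admits two disjoint $X$-sheltered sets.

The \emph{chain} on an ordered list of at least $3F+1$ nodes is defined as follows. The first $3F+1$ nodes form a clique, and each later node is joined to the $2F+1$ nodes just before it. The next lemma collects standard facts (cf.\ \cite{VTL,LeB13note}).

\begin{lemma}\label{lem:basic}
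(i) Every node of an $F$-resilient graph has degree at least $2F+1$. Hence $m(n,F)\ge(F+\frac12)n$.

(ii) The chain on $n$ nodes is $F$-resilient. It has at most $(2F+1)n$ edges and maximum degree at most $5F+1$.
\end{lemma}

\begin{proof}
(i) If $\deg v\le2F$, let $X$ consist of $\min\{F,\deg v\}$ neighbors of $v$. Then $\{v\}$ and $\mathcal V\setminus(X\cup\{v\})$ are both $X$-sheltered.

(ii) The initial clique is $F$-resilient, because at least $2F+1$ of its nodes survive and the smaller of two disjoint sets misses at least $F+1$ of them. Now add a node $v$ with $2F+1$ neighbors. The set $\{v\}$ is never sheltered. Removing $v$ from two disjoint sheltered sets would therefore give two such sets in the previous graph. The counts are immediate.
\end{proof}

\section{Lower Bounds on the Number of Edges of $F$-Resilient Graphs}\label{sec:lower}
We improve Lemma~\ref{lem:basic}(i) in three settings: the least possible number of nodes, a moderate number of nodes, and limited communication range.

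\subsection{Case 1: Graphs with $3F+1$ Nodes}
We use the theorem of Lee and Panagou \cite[Theorem 1]{LP24} that an $r$-robust graph on $2r-1$ nodes has at least $3r(r-1)/2$ edges.

\begin{lemma}\label{lem:universal}
An $F$-resilient graph on $3F+1$ nodes has at least $F+2$ universal nodes.
\end{lemma}

\begin{proof}
Otherwise the complement graph has at least $2F$ non-isolated nodes. Properly $2$-color a spanning tree of each of its nontrivial components, and take a set $S_1$ of $F$ nodes of one color. Each node of $S_1$ is non-adjacent in $\mathcal G$ to some node of the other color. Choose one such node for each, and extend these at most $F$ nodes to a set $S_2$ of size $F+1$ disjoint from $S_1$.

Let $X$ consist of the remaining $F$ nodes. Every node of $S_1$ has at most $F$ neighbors in $S_2$, and every node of $S_2$ has at most $|S_1|=F$ neighbors in $S_1$. So both sets are $X$-sheltered, a contradiction.
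\end{proof}

\begin{thm}\label{thm:core}
A graph on $3F+1$ nodes is $F$-resilient if and only if it arises from an $(F+1)$-robust graph $\mathcal G_0$ on $2F+1$ nodes by adding $F$ universal nodes. Moreover,
\begin{equation}
m(3F+1,F)=2F(2F+1),
\end{equation}
and the core network attains this value.
\end{thm}

\begin{proof}
If $\mathcal G$ is $F$-resilient, Lemma~\ref{lem:universal} lets us delete $F$ universal nodes, and this gives $\mathcal G_0$.

Conversely, let $|X|\le F$, and suppose that $X$ contains $a$ nodes of $\mathcal G_0$. At least $a$ of the added nodes survive, and they can take the places of the deleted ones. Hence $\mathcal G-X$ contains a copy of $\mathcal G_0$, and all its nodes outside this copy are universal. Every $X$-sheltered set meets the copy, since otherwise its nodes would have $2F+1$ surviving neighbors outside it. The intersection is not $(F+1)$-reachable in the copy. So no two $X$-sheltered sets are disjoint.

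Applying \cite[Theorem 1]{LP24} to $\mathcal G_0$ gives
\[
|\mathcal E|\ge\frac{3F(F+1)}2+\binom F2+F(2F+1)=2F(2F+1).
\]
The core network is $F$-resilient \cite{VTL} and has this many edges.
\end{proof}

\subsection{Case 2: Graphs with Any Number of Nodes}
We use a theorem of Stiebitz \cite{Stiebitz}. Let $a,b:\mathcal V\to\mathbb Z_{>0}$ satisfy $\deg v\ge a(v)+b(v)+1$ for all $v$. Then $\mathcal V$ splits into nonempty sets $A,B$ such that each $v\in A$ has at least $a(v)$ neighbors in $A$, and each $v\in B$ has at least $b(v)$ neighbors in $B$.

\begin{thm}\label{thm:mid}
For all $n\ge3F+1$,
\begin{equation}
m(n,F)\ge Fn+\frac{F^3}{50n}.
\end{equation}
\end{thm}

\begin{proof}
Let $\mathcal G$ be $F$-resilient. We first show that, for $|X|\le F$, the graph $\mathcal G-X$ has a node of degree at least $2F$. Otherwise, by Lemma~\ref{lem:basic}(i), all its degrees lie between $F+1$ and $2F-1$. Stiebitz's theorem with $a(v)=b(v)=\deg_{\mathcal G-X}v-F$ then yields two disjoint $X$-sheltered sets.

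Put $c=1/50$ and $\mu=F^2/(2n)$, and suppose that $|\mathcal E|<Fn+cF^3/n$. Lemma~\ref{lem:basic}(i) gives $n^2<2cF^3$, and also
\[
\sum_v(\deg v-2F+1)\le2\sum_v(\deg v-2F)<8cF\mu .
\]
Hence the set $X_1$ of nodes with $\deg v-2F+1>\mu/2$ has size at most $16cF$.

Form $X_2$ by selecting each node independently with probability $F/(4n)$. Let $X_3$ be the set of nodes with fewer than $\mu/2$ neighbors in $X_2$. Among $2F$ fixed neighbors of a node, the number selected has mean $\mu$ and variance at most $\mu$. By Chebyshev's inequality,
\[
\mathbb E|X_3|\le4n/\mu=8n^2/F^2<16cF.
\]
Thus $X=X_1\cup X_2\cup X_3$ has expected size less than $(\frac14+32c)F<F$. Fix an outcome with $|X|\le F$. Each node $v\notin X$ has at most $\deg v-\mu/2\le2F-1$ neighbors outside $X$, which contradicts the first paragraph.
\end{proof}

\subsection{Case 3: Graphs with Limited Range}

\begin{definition}[range]
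A graph has \textbf{range} $\rho$ if its nodes can be placed at distinct points of $\mathbb Z^2$ so that every edge has Euclidean length at most $\rho$.
\end{definition}

\begin{thm}\label{thm:range}
Let $\mathcal G$ be an $F$-resilient graph with range $\rho$. For every integer $\ell\ge1$,
\begin{equation}
|\mathcal E|\ge\frac{(F+1)(n-\ell^2)}{1+2\rho/\ell}.
\end{equation}
\end{thm}

\begin{proof}
Partition $\mathbb Z^2$ into $\ell\times\ell$ squares with a uniformly random offset. An edge joins two different squares with probability at most $2\rho/\ell$. Fix an offset with at most $2\rho|\mathcal E|/\ell$ such edges.

At most one square contains an $\emptyset$-sheltered set. Let $A$ be the node set of any other square. We can empty $A$ by repeatedly removing a node that has at least $F+1$ neighbors outside the current set. The edges seen in different steps are distinct, so at least $(F+1)|A|$ edges have an end in $A$. Summing over these squares counts an edge twice only if it joins two squares. Therefore $(F+1)(n-\ell^2)\le(1+2\rho/\ell)|\mathcal E|$.
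\end{proof}

\section{Construction of Sparse $F$-Resilient Graphs}\label{sec:con}
We first study a lattice in which a few faults cannot shelter any finite set. Reinforcing its boundary gives a graph of limited range. Attaching pieces of it to an expander gives \eqref{eq:main}.

\subsection{A Fault-Tolerant Lattice}

\begin{definition}[lattice]
For $k\ge1$, let $\Lambda_k$ be the $2k$-regular graph on $\mathbb Z^2$ in which the neighbors of $v$ are $v\pm(1,j)$ for $0\le j\le k-1$.
\end{definition}

A \emph{column} is the set of points with a given first coordinate. In the next lemma, $f$ will account for faulty neighbors that lie outside the lattice.

\begin{lemma}\label{lem:lattice}
Let $S,X\subset\mathbb Z^2$ be disjoint finite sets with $S\ne\emptyset$, and let $f:S\to\mathbb Z_{\ge0}$. Suppose that each $v\in S$ has at most $k-1+f(v)$ neighbors in $\Lambda_k$ outside $S\cup X$. Then
\begin{equation}
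|X|+\sum_{v\in S}f(v)\ge k+1 .
\end{equation}
\end{lemma}

\begin{proof}
For $i=0,\dots,k$, let $\varphi_i(x,y)=y-(i-\frac12)x$, and choose a point $v_i$ that maximizes $\varphi_i$ on $S$. The neighbors of $v_i$ with a larger value of $\varphi_i$ form the set
\[
U_i=\{v_i+(1,j):i\le j<k\}\cup\{v_i-(1,j):0\le j<i\},
\]
which is disjoint from $S$.

Suppose that a point $v$ is chosen for exactly $s\ge1$ indices, the smallest being $a$ and the largest $b$. The union $U(v)$ of the corresponding sets $U_i$ has $k-a+b\ge k+s-1$ elements. By hypothesis,
\[
|U(v)\cap X|\ge s-f(v).
\]
Call $(v,z)$ an \emph{upper pair} if $z\in U(v)\cap X$. Summing over the chosen points shows that there are at least $k+1-\sum_Sf$ upper pairs.

Define \emph{lower pairs} in the same way, using minimizers of $\varphi_i$ and neighbors with a smaller value. The same bound holds for them. It now suffices to show that each $z\in X$ belongs to at most two pairs, with the two kinds counted separately.

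Every maximizer is the highest point of $S$ in its column, and every minimizer is the lowest. So each of the two columns next to $z$ supplies at most one upper pair and one lower pair containing $z$. If $S$ meets at most one of these columns, we are done.

Otherwise take a point of $S$ in each of them, and let $w$ be their midpoint. Then $w$ and $z$ have the same first coordinate, and
\[
\min_S\varphi_i\le\varphi_i(w)\le\max_S\varphi_i\quad\text{for all }i.
\]
If $z$ belongs to an upper pair, then $\varphi_i(z)>\max_S\varphi_i$ for some $i$, so $z$ is strictly above $w$. Likewise, if $z$ belongs to a lower pair, it is strictly below $w$. Hence only one kind of pair contains $z$, and there are at most two pairs of that kind.
\end{proof}

We use the following finite parts of the lattice.

\begin{definition}[slab and rim]
List the points $(x,y)$ with $x\ge0$ and $0\le y<h$ in lexicographic order. The \textbf{slab} $Q_k(h,q)$ is the subgraph of $\Lambda_k$ induced by the first $q$ points. Its \textbf{rim} consists of its nodes in its first column, in its last two columns, or with $y<k-1$ or $y>h-k$.
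\end{definition}

A node outside the rim has all its $2k$ lattice neighbors in the slab. The size of the rim is at most
\begin{equation}\label{eq:rim}
3h+2(k-1)\lceil q/h\rceil .
\end{equation}

\subsection{Graphs with Limited Range}

\begin{thm}\label{thm:lattice}
For all $n\ge3F+1$, there is an explicit $F$-resilient graph on $n$ nodes with range $9F^2$, maximum degree at most $7F+3$, and
\begin{equation}
|\mathcal E|\le(F+1)n+24F^{3/2}\sqrt n .
\end{equation}
\end{thm}

\begin{proof}
Let $h=\lceil\sqrt{Fn}\,\rceil$, so that $h<n$, and let $B$ be the rim of $Q_{F+1}(h,n)$. If $B$ is not the whole slab, then $h\ge2F+1$ and $B$ contains two full columns. Thus $|B|\ge3F+1$ in all cases. Let $\mathcal G$ be the union of the slab and a chain on $B$, in an order specified below.

We first prove resilience. Suppose that $|X|\le F$ and that $S_1,S_2$ are disjoint $X$-sheltered sets. If $S_i$ meets $B$, then $S_i\cap B$ is $(X\cap B)$-sheltered in the chain. By Lemma~\ref{lem:basic}(ii), one of the two sets therefore avoids $B$. Its nodes have the same neighbors in $\mathcal G$ as in $\Lambda_{F+1}$. Lemma~\ref{lem:lattice} with $k=F+1$ and $f=0$ gives $|X|\ge F+2$, a contradiction.

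Next we count edges. By \eqref{eq:rim},
\[
|B|\le5\sqrt{Fn}+2F+3\le8\sqrt{Fn}.
\]
The slab has at most $(F+1)n$ edges, and the chain has at most $3F|B|$. Every degree is at most $(2F+2)+(5F+1)$.

It remains to order $B$. All columns except the last form a rectangle, possibly of width one. The lattice points on its perimeter belong to $B$, and every node of $B$ is within distance $F$ of one of them. Assign each node of $B$ to a nearest perimeter point, and list the nodes by walking along the perimeter. Consecutive nodes are then at distance at most $2F+1$. A chain edge spans at most $3F$ positions of the list, so its length is at most $3F(2F+1)\le9F^2$. Slab edges have length at most $F+1$.
\end{proof}

Together with Section~\ref{sec:lower}, this gives two sharp statements.

\begin{corollary}\label{cor}
(i) Fix $F$, let $n\to\infty$, and suppose that $9F^2\le\rho=o(\sqrt n)$. The fewest edges of an $F$-resilient graph with $n$ nodes and range $\rho$ is $(F+1+o(1))n$.

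(ii) Let $F\to\infty$ and $n=n(F)\ge3F+1$. Then $m(n,F)=(1+o(1))Fn$ if and only if $n/F\to\infty$.
\end{corollary}

\begin{proof}
For (i), combine Theorem~\ref{thm:lattice} with Theorem~\ref{thm:range}, taking $\ell=\lceil(\rho\sqrt n)^{1/2}\rceil$. For (ii), Theorems~\ref{thm:mid} and~\ref{thm:lattice} give
\[
1+\frac{F^2}{50n^2}\le\frac{m(n,F)}{Fn}\le1+\frac1F+24\sqrt{\frac Fn}.
\]
\end{proof}

\subsection{Graphs with Unrestricted Range}
By Theorem~\ref{thm:range}, going substantially below $F+1$ links per agent in a large network requires long links. Our next graph consists of a bipartite expander on $O(n/F)$ nodes, called the \emph{backbone}, and many \emph{followers} of degree exactly $2F+1$. The backbone ensures that one of any two disjoint sheltered sets almost avoids it. Lemma~\ref{lem:lattice} then excludes that set from the followers, although they have only a bounded average number of links to the backbone.

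We use the following consequence of \cite[Theorem 1.1]{CGJ}. There is an absolute constant $\alpha\ge1$ such that, for every even $d\ge2$ and every $N\ge d^2$, some simple $d$-regular graph $\Gamma$ on $[N]$ has all adjacency eigenvalues except the first at most $\alpha\sqrt d$ in absolute value.

Put $\beta=12\alpha^2$. Until Theorem~\ref{thm:main}, assume that
\[
F\ge25\beta\ge300,\qquad n\ge44F^4 .
\]
Let $d$ be the least even integer with $d\ge F/2+2\sqrt{\beta F}$. Then
\begin{equation}\label{eq:d}
F/2\le d\le F,\qquad 2d-F\ge4\sqrt{\beta F}.
\end{equation}

\emph{Followers.} Arrange $q$ followers into $\lfloor q/F^3\rfloor$ disjoint copies of $Q_F(F^2,F^3)$ and, if some are left over, one copy of $Q_F(F^2,q\bmod F^3)$. Call these slabs \emph{pieces}. Give each follower one \emph{port}, and one more port for each of its $2F$ lattice neighbors that is missing from its piece. Each port will become an edge to the backbone.

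By \eqref{eq:rim}, the rim of a piece has at most $5F^2$ nodes. So a piece has at most $F^3+2F\cdot5F^2=11F^3$ ports. The total number $P(q)$ of ports therefore satisfies
\begin{equation}\label{eq:P}
\begin{gathered}
q\le P(q)\le11(q+F^3),\\
P(q+1)\le P(q)+2F+1.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:N}
There is an integer $N$ with $4F^3\le N\le11n/F$ and
\[
4dN\le P(n-7N)\le4(d+1)N .
\]
\end{lemma}

\begin{proof}
Take the largest integer $N\in[0,n/7]$ with $P(n-7N)\ge4dN$. By \eqref{eq:d} and \eqref{eq:P}, we have $2FN\le22n$. Hence $N\le11n/F$, and in particular $7(N+1)\le n$. Maximality now gives
\[
n-7(N+1)\le P(n-7(N+1))<4d(N+1).
\]
It follows that $N+1>n/(11F)\ge4F^3$. It also follows that
\[
P(n-7N)<4d(N+1)+7(2F+1)\le4(d+1)N .
\]
\end{proof}

\emph{Backbone.} Fix this $N$ and a graph $\Gamma$ as above. Take disjoint sets $R$ and $T$, indexed by $[3]\times[N]$ and $[4]\times[N]$. Join $(a,u)\in R$ to $(b,w)\in T$ whenever $uw$ is an edge of $\Gamma$. Each node of $R$ has $4d$ neighbors in $T$, and each node of $T$ has $3d$ neighbors in $R$.

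\emph{Connections.} Take $n-7N$ followers. List their ports piece by piece, and connect them to the nodes of $T$ in cyclic order. Since $11F^3\le|T|$, the ports of any one piece go to distinct nodes. By Lemma~\ref{lem:N}, each node of $T$ receives $d$ or $d+1$ ports. Call the resulting graph $\mathcal G^*$. It has $n$ nodes, and every follower has degree $2F+1$.

The biadjacency matrix of the backbone is the Kronecker product of the $3\times4$ all-ones matrix and the adjacency matrix of $\Gamma$. Its top singular vectors are constant, and its other singular values are at most $\sqrt{\beta d}$. Apply it, or its transpose, to the indicator vector of a set minus its mean. For all $Y\subseteq T$ and $Z\subseteq R$, this gives
\begin{align}
\sum_{v\in R}\Big(|\mathcal N_v\cap Y|-\frac{d|Y|}N\Big)^2&\le\beta d|Y|,\label{eq:mixR}\\
\sum_{v\in T}\Big(|\mathcal N_v\cap Z|-\frac{d|Z|}N\Big)^2&\le\beta d|Z|.\label{eq:mixT}
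\end{align}

\begin{lemma}\label{lem:backbone}
Let $|X|\le F$, and let $S$ be $X$-sheltered in $\mathcal G^*$ with $|S\cap T|\le|T|/2$. Then
\[
S\cap R=\emptyset\quad\text{and}\quad|S\cap T|\le|X\cap R| .
\]
\end{lemma}

\begin{proof}
Put $Y=(S\cup X)\cap T$, $Z=(S\cup X)\cap R$ and $t=|S\cap T|$. Since $|Y|\le2N+F$ and $dF\le N$, we have $d|Y|/N\le2d+1$.

Every node of $S\cap R$ has at least $4d-F$ neighbors in $Y$. By \eqref{eq:d}, this exceeds $d|Y|/N$ by at least $2d-F-1\ge3\sqrt{\beta F}$. So \eqref{eq:mixR} gives $|S\cap R|\le|Y|/9$. As $t\le2N$ and $N\ge4F$, we get
\begin{equation}\label{eq:Z}
|Z|\le F+\frac{F+t}9\le\frac N2 .
\end{equation}

Every node of $S\cap T$ has at least $3d-F\ge d$ neighbors in $Z$, whereas $d|Z|/N\le d/2$. So \eqref{eq:mixT} and \eqref{eq:Z} give
\[
t\le\frac{4\beta|Z|}d\le\frac{8\beta}F\cdot\frac{10F+t}9\le\frac{80\beta}9+\frac t9 .
\]
Hence $t\le10\beta$.

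Consequently, $|Y|\le F+10\beta<F+8\sqrt{\beta F}\le4d-F$. No node has $4d-F$ neighbors in $Y$, so $S\cap R=\emptyset$ and $Z=X\cap R$. If $t=0$, the second claim is trivial. Otherwise a node of $S\cap T$ has at least $d$ neighbors in $Z$, so $|X\cap R|\ge d\ge10\beta\ge t$.
\end{proof}

To the followers, a node of $S\cap T$ acts like an additional fault. Lemma~\ref{lem:backbone} shows that the adversary has spent at least as many faults in $R$, where they touch no follower.

\begin{prop}\label{prop:star}
If $|X|\le F$, every $X$-sheltered set of $\mathcal G^*$ contains more than half of $T$. In particular, $\mathcal G^*$ is $F$-resilient.
\end{prop}

\begin{proof}
Suppose that $S$ is $X$-sheltered and $|S\cap T|\le|T|/2$. We first show that $S$ contains no follower.

Assume that $S$ meets a piece $Q$, which we regard as a subset of $\mathbb Z^2$. For $v\in S\cap Q$, let $f(v)$ count the ports of $v$ that end in $S\cup X$. Let $g(v)$ count the neighbors of $v$ in $\Lambda_F$ that are not in $(S\cup X)\cap Q$, including those outside $Q$. By the definition of the ports, $v$ has exactly $g(v)+1-f(v)$ neighbors in $\mathcal G^*$ outside $S\cup X$. Since $S$ is sheltered,
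\[
g(v)\le F-1+f(v).
\]
Apply Lemma~\ref{lem:lattice} with $k=F$ to $S\cap Q$ and $X\cap Q$. The ports of $Q$ end at distinct nodes of $T$, so
\begin{align*}
F+1&\le|X\cap Q|+\sum_{v\in S\cap Q}f(v)\\
&\le|X\cap Q|+|X\cap T|+|S\cap T|\\
&\le|X\cap Q|+|X\cap T|+|X\cap R|\le F,
\end{align*}
where the last line uses Lemma~\ref{lem:backbone}. This is impossible.

Thus $S$ contains no follower, and by Lemma~\ref{lem:backbone} it lies in $T$. But a node of $T$ has at least $4d$ neighbors, none of them in $T$. At least $4d-F>F$ of them are outside $S\cup X$, so $S$ is not sheltered. This contradiction proves the first claim. Two sets that each contain more than half of $T$ must intersect, which proves the second.
\end{proof}

\begin{thm}\label{thm:main}
There are absolute constants $C_0$ and $C$ with the following property. For every $F\ge1$ and $n\ge44F^4$, some $F$-resilient graph on $n$ nodes has maximum degree at most $2F+C_0\sqrt F$, and all but at most $C_0n/F$ of its nodes have degree exactly $2F+1$. Consequently,
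\[
\Big(F+\frac12\Big)n\le m(n,F)\le\Big(F+\frac12+\frac C{\sqrt F}\Big)n .
\]
\end{thm}

\begin{proof}
For $F\ge25\beta$, take $\mathcal G^*$, which is $F$-resilient by Proposition~\ref{prop:star}. Its followers have degree $2F+1$. Its other $7N\le77n/F$ nodes have degree at most $4d+1\le2F+8\sqrt{\beta F}+9$. For the finitely many $F<25\beta$, the chain has the stated properties once $C_0$ is large enough.

Summing the degrees gives the upper bound with $C=C_0^2/2$. The lower bound is Lemma~\ref{lem:basic}(i).
\end{proof}

\begin{remark}
The constants are not optimized. Theorem~\ref{thm:main} improves on Theorem~\ref{thm:lattice} only for large $F$, and its expander comes from a probabilistic existence result.
\end{remark}

\begin{remark}
The lower bound in \eqref{eq:main} is not always attained. An \emph{internal partition} splits the nodes into two nonempty parts so that each node has at least half of its neighbors in its own part. In a $(2F+1)$-regular graph, both parts of such a partition are $\emptyset$-sheltered. Lin and Zeng \cite{LinZeng} proved that every $5$-regular graph on at least $10^7$ nodes has an internal partition. Hence $m(n,2)>5n/2$ for $n\ge10^7$.
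\end{remark}

\section{Conclusion}\label{sec:concl}
We studied the number of links needed for iterative consensus with at most $F$ Byzantine agents in total. (a) With the least possible number of agents, $3F+1$, exactly $2F(2F+1)$ links are needed. (b) With $n\ge44F^4$ agents, the minimum is $F+\frac12+O(F^{-1/2})$ links per agent, essentially the same as for unrestricted protocols. With limited range in the plane, it tends to $F+1$ links per agent for each fixed $F$.

We have not determined $m(n,F)$ exactly for $n>3F+1$, nor its leading constant when $n/F$ tends to a finite limit above $3$. The $F$-local model, in which only the number of faults in each neighborhood is bounded, is also left for future work.

\end{document}
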